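# Indispensable Trees for Pessimistic Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recently, Lin and Wang tightened entropy bounds on join size by counting homomorphisms from caterpillars into binary tables, following earlier bounds that count stars and bi-stars. We ask where this progression can stop, and we show that it cannot stop at any class of trees with a forbidden subtree. Let $N$ be the table size.

1. For every asymmetric tree with more than one vertex, there are instances of the triangle query on which its count, with the column sizes, gives the join size up to a factor $1+o(1)$. The counts of all other trees together overestimate by $N^\varepsilon$, where $\varepsilon>0$ depends on the tree.
2. Allowing real numbers of leaves does not complete any class with a forbidden subtree. For instance, one 13-vertex tree beats all caterpillar moments in the same sense.
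3. On the triangle query, counts of trees with at least $n$ vertices improve the caterpillar bound by a factor of at most $N^{2/(n-1)}$. The order $1/n$ of this exponent is sharp.

The main step is a fact about graphs: every asymmetric $n$-vertex tree has fewer homomorphisms into some graph than any other $n$-vertex tree.

## I. Introduction

A relational database answers a query by joining tables, and it plans the work according to how large it expects the joins to be. A *pessimistic estimate* is a guaranteed upper bound on the size of a join, computed from statistics of the individual tables. Our running example is the triangle query

$$Q = R_1(X_1,X_2)\wedge R_2(X_2,X_3)\wedge R_3(X_3,X_1). \tag{1}$$

Throughout, tables are nonempty and have two columns, so each table is a bipartite graph. The homomorphisms from a fixed tree into a table can be counted in linear time. Every tree therefore offers a cheap statistic, and one has to decide which trees are worth counting.

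### A. Past Works

Atserias, Grohe, and Marx [1] bound $|Q|$ using table sizes, and Abo Khamis, Ngo, and Suciu [2] add maximum degrees. Abo Khamis, Nakos, Olteanu, and Suciu [3] unify these bounds in a linear program over entropies whose statistics count stars. Lin and Wang supply the same program with bi-stars [4] and then with caterpillars [5], allowing real numbers of leaves. Their guiding principle is that a tree with fewer homomorphisms gives a stronger constraint. They argue heuristically that a longer spine should therefore help.

Graph theorists have separately studied which $n$-vertex tree $T$ minimizes $\hom(T,G)$. The star is always a maximizer [6], and the path is a minimizer for many $G$ [8], [12]. Leontovich [7] showed that the path is always a minimizer for $n\le 6$, but that a 7-vertex tree $E_7$ can beat it. Behague, Crudele, Noel, and Simbaqueba [9] used the linear program of Kopparty and Rossman [10] to compare all pairs of trees with at most 8 vertices. They also found trees with many leaves that can beat the path. Galvin, McMillon, Nir, and Redlich [11] gave a graph for which $E_7$ is the minimizer, and another graph for which a caterpillar $E_n$ beats the path for all large $n$.

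Beyond small orders, these counterexamples compare a tree with the path only. To show that a statistic is needed, we must compare it with all of its competitors at once.

### B. This Work's New Contribution

Deleting an edge $uv$ from a tree leaves two components. The one containing $u$, rooted at $u$, is a *branch hanging from* $v$. Two distinct branches are *twins* if they hang from the same vertex and are isomorphic as rooted trees. Swapping twins is an automorphism. Hence every *asymmetric* tree, meaning one with no nontrivial automorphism, is *twin-free*. Leontovich's $E_7$ is the smallest asymmetric tree with an edge, and its asymmetry alone explains why it can beat the path.

We prove the following.

- **Every twin-free tree is a unique minimizer** for some graph. In fact, one graph can place the twin-free $n$-vertex trees below all other $n$-vertex trees, in any prescribed order (Theorem 5).
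- **Every twin-free tree with $n\ge3$ vertices is indispensable among tree counts.** On some databases it gives an asymptotically exact bound, while all other trees, of all sizes, jointly lose a polynomial factor. This happens for (1) with three different tables, and for the $n$-cycle and $n$-clique self-joins (Theorem 7).
- **Real numbers of leaves do not end the hierarchy.** For every tree $F$, some tree similarly beats all moments built on trees that avoid $F$ (Theorem 9). This covers caterpillars, lobsters, and trees of bounded pathwidth.
- **Large trees gain little over caterpillar moments.** For a query with $k$ variables, the homomorphism counts of trees with at least $n$ vertices gain at most $N^{(k-1)/(n-1)}$. For (1) and $n\ge15$, a gain of $N^{\Omega(1/n)}$ occurs (Theorems 11 and 12).

Section II extends the framework of [5] to all trees. Section III treats twin-free trees, Section IV real numbers of leaves, and Section V large trees. The appendix constructs a single graph whose minimizer, for every large $n$, is a path with a prescribed asymmetric rooted tree at both ends.

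## II. The Framework for General Trees

### A. Table Statistics

Let $R\subseteq A\times B$ be a table, where $A$ and $B$ contain only the values that occur. Write $d$ for the degree in $R$.

A *real tree* $C=(K,p)$ consists of a tree $K$, its *core*, and a real number $p_v\ge0$ of extra leaves at each vertex $v$ of $K$. Assign one color class of $K$ to $A$ and the other to $B$, and put

$$M_C(R)=\sum_{\psi:K\to R}\ \prod_{v} d(\psi(v))^{p_v},$$

where $\psi$ ranges over side-respecting homomorphisms. Let $a(C)$ and $b(C)$ be the numbers of vertices on the $A$-side and the $B$-side, extra leaves included. Let $e(C)=a(C)+b(C)-1$.

An *ordinary* tree $T$ is the real tree $(T,0)$, and $M_T(R)=\hom(T,R)$. The one-vertex tree $K_1$ gives the column sizes. Let $\mathsf{Cat}$ be the family of real trees whose core is a path. The statistics of [3], [4], [5] are the members of $\mathsf{Cat}$ with at most five core vertices.

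The proof in [5] carries over to every core.

**Lemma 1.** *Every random row $(X,Y)$ of $R$ satisfies*

$$e(C)H(X,Y)-(b(C)-1)H(X)-(a(C)-1)H(Y)\le\ln M_C(R). \tag{2}$$

*Proof.* Let $\Psi:K\to R$ be the Markov chain indexed by $K$ in which every edge is distributed as $(X,Y)$. Its entropy is $b(K)H(Y|X)+I(X;Y)+a(K)H(X|Y)$. Jensen's inequality gives

$$\ln M_C(R)\ge H(\Psi)+\sum_v p_v\,\mathbb E\ln d(\Psi(v)). \tag{3}$$

We have $\mathbb E\ln d(X)\ge H(Y|X)$ and $\mathbb E\ln d(Y)\ge H(X|Y)$. So the right side of (3) is at least $b(C)H(Y|X)+I(X;Y)+a(C)H(X|Y)$, which equals the left side of (2). ∎

### B. Linear Programming

A *polymatroid* is a monotone submodular set function $h$ with $h(\varnothing)=0$. Fix a query on $X_1,\dots,X_k$, a database, and a family $\mathcal F$ of real trees. Define

$$\beta(\mathcal F)=\exp\sup h(X_1,\dots,X_k).$$

The supremum is over polymatroids that satisfy (2), with $h$ in place of $H$, for every atom of the query, every $C\in\mathcal F$, and both assignments of sides. This is the best bound that Shannon-type inequalities derive from those constraints. Lemma 1, applied to a uniform row of the join, gives $|Q|\le\beta(\mathcal F)$.

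We regard a simple graph without isolated vertices as a symmetric table. A tree $T$ with $n\ge3$ vertices has three *test queries*. The first is (1). The other two are the self-joins that count homomorphisms from the $n$-cycle and from the $n$-clique into a simple graph.

We say that $T$ **beats** $\mathcal F$ **with exponent** $\varepsilon$ if each test query has a sequence of databases, whose largest tables have $N\to\infty$ rows, on which

$$\beta(\{T,K_1\})=(1+o(1))\,|Q| \qquad\text{and}\qquad \beta(\mathcal F)\ge N^{\varepsilon}\,|Q|.$$

### C. Templates

Our databases come from weighted graphs. A *template* $W$ is a finite graph, loops allowed, in which every vertex has a neighbor. It carries positive vertex weights $s_x$ and positive edge weights $\rho_{xy}$.

The *weight* of a homomorphism $\phi:K\to W$ is $\prod_v s_{\phi(v)}\prod_{uv}\rho_{\phi(u)\phi(v)}$. With $D_x=\sum_{y\sim x}\rho_{xy}s_y$, put

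$$M_C(W)=\sum_{\phi:K\to W}\operatorname{weight}(\phi)\prod_v D_{\phi(v)}^{p_v}.$$

This quantity is additive over disjoint unions of templates. The next lemma is a standard blow-up; compare [9, Lemma 2.12].

**Lemma 2.** *Let $\tau\ge2$ be an integer and let $\Lambda$ be a positive integer power of $\tau$. Suppose that all weights of $W$ are integer powers of $\tau$ in $[1/\Lambda,\Lambda]$. Put $\sigma=2\Lambda^3$ and $\delta=\Lambda^2$. Then some simple graph $G$ with at most $2\Lambda^4|V(W)|$ vertices satisfies*

$$M_C(G)=\sigma\,\delta^{e(C)}M_C(W)\quad\text{for every real tree } C.$$

*Proof.* Replace each $x$ by a set $V_x$ of $\sigma s_x$ vertices. For each edge $xy$, divide $V_x$ and $V_y$ into $2\Lambda/\rho_{xy}$ equal blocks. This number is an even integer, and the block sizes $\delta\rho_{xy}s_x$ and $\delta\rho_{xy}s_y$ are integers. If $x\ne y$, join corresponding blocks completely. If $x=y$, pair up the blocks and join each pair completely.

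Every vertex of $V_x$ now has $\delta\rho_{xy}s_y$ neighbors in $V_y$, so its degree is $\delta D_x$. Embedding $K$ one vertex at a time shows that each $\phi:K\to W$ lifts to exactly $\sigma\delta^{e(K)}\operatorname{weight}(\phi)$ homomorphisms into $G$. ∎

## III. Counting Twin-Free Trees

For each tree $S$ we build a template on which $S$ has a large count while suitable twin-free trees do not. The exponents of its weights play the role of dual solutions in the linear programs of [9], [10]. The new ingredient is one construction that works for every $S$.

### A. The Combinatorial Observation

Let $S$ be a rooted tree. List its vertices as $x_1,\dots,x_m$ with children before parents, so that $x_m$ is the root. Write $S_x$ for the subtree formed by $x$ and its descendants. Form $\hat S$ by giving the root a new parent $o$ and putting a loop at $o$. The parent of $x$ is denoted $x^+$.

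Consider a homomorphism $\phi$ from a tree $T$ to $\hat S$. Let $n_x$ count the vertices of $T$ mapped to $x$, and let $u_x$ count the edges mapped to $xx^+$. The *defects* $f_1,\dots,f_{2m-1}$ of $\phi$ are

$$f_{2i-1}=u_{x_i}-n_{x_i}\quad(i\le m),\qquad f_{2i}=n_{x_i^+}-u_{x_i}\quad(i<m).$$

Say that $T$ *resists* $S$ if both of the following hold.

- (a) As an unrooted tree, $T$ is not isomorphic to any $S_x$.
- (b) $T$ has no twins with fewer than $m$ vertices each.

Let $\#_S(T)$ be the number of branches of $T$ isomorphic to $S$.

**Lemma 3.** *Suppose that $T$ resists $S$. Then either the first nonzero defect of $\phi$ is positive, or all defects vanish and $u_{x_m}\le\#_S(T)$.*

*Proof.* Call $x$ *matched* if the edges mapped to $xx^+$ form a perfect matching between $\phi^{-1}(x)$ and $\phi^{-1}(x^+)$. Assume inductively that $f_1=\dots=f_{2i-2}=0$ and that $x_1,\dots,x_{i-1}$ are matched. Put $x=x_i$.

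All proper descendants of $x$ are matched. Hence $\phi^{-1}(S_x)$ induces $n_x$ disjoint copies of $S_x$. An edge leaving a copy starts at its root and is mapped to $xx^+$. By (a), no copy is all of $T$, so at least one edge leaves each copy. Thus $f_{2i-1}\ge0$.

Suppose that $f_{2i-1}=0$. Then exactly one edge leaves each copy, so the copies are $u_x$ branches of $T$. If $i=m$, this is the second alternative. If $i<m$, then by (b) these branches hang from distinct vertices of $\phi^{-1}(x^+)$. Thus $f_{2i}\ge0$. If equality holds, then $x$ is matched and the induction continues. ∎

### B. From Defects to Minimizers

We now penalize each defect more heavily than all later ones together. Fix an integer $\kappa\ge4$, a flag $\theta\in\{0,1\}$, and an integer $t\ge2$. Put $c_j=\kappa^{2m-j}$ for $j<2m$, and $c_{2m}=\theta$.

The template $W_S^\theta(t)$ is the graph $\hat S$ with weights

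$$\log_t s_{x_i}=c_{2i-1}-\sum_{l:\,x_l^+=x_i}c_{2l},\qquad \log_t\rho_{x_ix_i^+}=c_{2i}-c_{2i-1},\qquad s_o=\rho_{oo}=1.$$

Collecting terms gives

$$\log_t\operatorname{weight}(\phi)=\theta\,u_{x_m}-\sum_{j=1}^{2m-1}c_jf_j. \tag{4}$$

**Lemma 4.** *The template $W=W_S^\theta(t)$ has the following properties.*

1. *$M_{S_x}(W)\ge t$ for every vertex $x$ of $S$.*
2. *If $T$ resists $S$ and has fewer than $\kappa$ vertices, then every homomorphism $T\to W$ has weight at most $t^{\theta\,\#_S(T)}$.*
3. *$s_x\,\rho_{xx^+}^2\,s_{x^+}\le1/t$ for every vertex $x$ of $S$.*

*Proof.* For the inclusion $S_{x_i}\to\hat S$, the only nonzero defect is $f_{2i-1}=-1$. Part 1 follows from (4).

For part 2, apply Lemma 3. If all defects vanish, the claim follows from (4). Otherwise the first nonzero defect $f_j$ is at least $1$. All defects, and also $u_{x_m}$, have absolute value at most $\kappa-1$. With $r=2m-j$, the value of (4) is therefore at most

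$$-\kappa^r+(\kappa-1)(\kappa^{r-1}+\dots+1)=-1.$$

For part 3, let $x=x_i$. Then $\log_t s_x\le c_{2i-1}$ and $\log_t s_{x^+}\le c_{2i}$. The exponent in question is thus at most $3c_{2i}-c_{2i-1}\le-1$. ∎

**Theorem 5.** *Let $n\ge3$, and let $T_1,\dots,T_r$ be pairwise non-isomorphic twin-free trees with $n$ vertices. There is a simple graph $G$ such that*

$$\hom(T_1,G)<\dots<\hom(T_r,G)<\hom(S,G)$$

*for every other $n$-vertex tree $S$.*

*Proof.* Take $\kappa=n+1$. Choose one tree from each isomorphism class of $n$-vertex trees and root it arbitrarily. Let $W$ be the disjoint union of the templates $W_S^0(t_S)$ over these trees $S$, where the $t_S$ are powers of $2$ to be chosen.

By Lemma 4, $M_S(W)\ge t_S$ for every $S$. The tree $T_i$ resists every $S\not\cong T_i$, so the component of such an $S$ contributes at most $(n+1)^n$ to $M_{T_i}(W)$. Hence $M_{T_i}(W)\le z_i$ for a number $z_i$ that involves no parameter other than $t_{T_i}$.

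Set $t_{T_1}=2$. Choose $t_{T_{i+1}}>z_i$ in turn, and finally $t_S>z_r$ for all remaining $S$. Now apply Lemma 2. ∎

The number of asymmetric $n$-vertex trees is $(2.517\ldots+o(1))^n$ [13], so exponentially many trees are unique minimizers.

Some hypothesis on the trees is necessary. Suppose that a vertex is adjacent both to a leaf and to a vertex whose only other neighbors are two leaves. Replace these two branches by two pendant paths of length 2. This preserves $a$ and $b$, and it cannot increase the count, because

$$d(x)\sum_{y\sim x}d(y)^2\ge\Bigl(\sum_{y\sim x}d(y)\Bigr)^2.$$

The original tree is therefore redundant. By Schwenk's theorem [14], the proportion of $n$-vertex trees containing this configuration tends to $1$.

### C. From Templates to Join Bounds

The linear program can combine constraints from trees of different sizes, so Theorem 5 does not yet separate the bounds. The next lemma handles all such combinations.

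**Lemma 6.** *Let $T$ be a tree with $n\ge3$ vertices, $\mathcal F$ a family of real trees, and $L\ge2$ an integer. Let $W(t)$ be a template whose weights are powers of $t$ with fixed integer exponents in $[-L,L]$. Suppose that $M_T(W(t))=O(1)$ as $t\to\infty$, and that $M_C(W(t))\ge t$ for all $C\in\mathcal F$ and all integers $t\ge2$. Then $T$ beats $\mathcal F$ with exponent $1/(25L(n-1))$.*

*Proof.* Put $e=n-1$ and $t=\tau^{3e}$, and let the integer $\tau$ tend to infinity.

*The graph.* Add to $W(t)$ a new component consisting of one looped vertex with $s=1/t$ and $\rho=t^{1+1/e}$. It contributes $t^{e(C)/e-1}$ to $M_C$. On the enlarged template we still have $M_T=O(1)$. For $C\in\mathcal F$ we have

$$M_C\ge\max\bigl(t,\ t^{e(C)/e-1}\bigr)\ge t^{2/3}\bigl(t^{e(C)/e-1}\bigr)^{1/3}=\tau^{e+e(C)}.$$

Apply Lemma 2 with $\Lambda=t^L$. To the resulting graph add disjoint cliques of size $\delta$ covering a new vertex set $U$, where $|U|=\sigma\tau^e$. The graph $G$ obtained satisfies

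$$\hom(T,G)\le(1+o(1))\,|U|\,\delta^e, \tag{5}$$

$$M_C(G)\ge|U|\,(\delta\tau)^{e(C)}\quad\text{for all }C\in\mathcal F. \tag{6}$$

Every table below has at most $|V(G)|^2=O(\tau^{24Le})$ rows. So it suffices to prove $\beta(\{T,K_1\})\le(1+o(1))|Q|$, and $\beta(\mathcal F)\ge\tau|Q|$ for large $\tau$.

For a nonempty set $J$ of variables, define

$$h_*(J)=\ln|U|+(|J|-1)\ln(\delta\tau).$$

This is a polymatroid because $1\le\delta\tau\le|U|$. For $h_*$, the left side of (2) equals $\ln|U|+e(C)\ln(\delta\tau)$. By (6), $h_*$ satisfies every constraint that $\mathcal F$ imposes on an atom whose table is $G$.

*The triangle query.* Take $R_1=G$, $R_2=U\times\{*\}$, and $R_3=\{*\}\times U$. Then $|Q|=|U|(\delta-1)$.

The column sizes force $h(X_1),h(X_2)\le\ln|U|$ and $h(X_3)=0$. The constraint of $T$ on $R_1$ then gives

$$e\,h(X_1,X_2)\le\ln\hom(T,G)+(e-1)\ln|U|.$$

By (5), $\beta(\{T,K_1\})\le(1+o(1))|U|\delta$.

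For the lower bound, take $h(J)=h_*(J\setminus\{X_3\})$. On each of $R_2$ and $R_3$ this agrees with the entropies of a uniform row, so the constraints there hold by Lemma 1. Thus $\beta(\mathcal F)\ge|U|\delta\tau\ge\tau|Q|$.

*The self-joins.* Let every table be $G$. The cliques on $U$ give $|Q|\ge(1-o(1))|U|\delta^e$.

The program is invariant under cyclic shifts of the variables. After averaging, we may assume that $h(X_i)=h_1$ and $h(X_i,X_{i+1})=h_1+g$ for all $i$. The chain rule along $X_1,\dots,X_n$ and the constraint of $T$ give

$$h(X_1,\dots,X_n)\le h_1+eg\le\ln\hom(T,G).$$

By (5), both $|Q|$ and $\beta(\{T,K_1\})$ equal $(1+o(1))|U|\delta^e$. Finally, $h_*$ shows that $\beta(\mathcal F)\ge|U|(\delta\tau)^e$. Since $e\ge2$, this exceeds $\tau|Q|$ for large $\tau$. ∎

**Theorem 7.** *Every twin-free tree $T$ with $n\ge3$ vertices beats the family of all other ordinary trees, with some positive exponent.*

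*Proof.* Take $\kappa=n+1$. Let $W(t)$ be the disjoint union of the following templates.

- One looped vertex with $s=t^{1-n}$ and $\rho=t^n$. It contributes $t^{e(C)-n+1}$ to $M_C$. This is $1$ for $T$, and it is at least $t$ whenever the core of $C$ has more than $n$ vertices.
- The template $W_S^0(t)$ for each tree $S\not\cong T$ with at most $n$ vertices, rooted arbitrarily. The tree $T$ resists $S$. By Lemma 4, this template contributes at least $t$ to $M_S$ and $O(1)$ to $M_T$.

Lemma 6 finishes the proof. ∎

## IV. Counting Real Leaves

Real exponents give a continuum of competitors on each core. We handle them together by making the extra leaves irrelevant.

### A. Absorbing the Leaves

Let $T$ have at least three vertices. A *pruning* of $T$ is a tree obtained by deleting some set of its leaves, possibly empty. Deleting all leaves gives the pruning $T^\circ$. Call $T$ *sturdy* if all of its prunings are twin-free.

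Let $W=W_S^\theta(t)$. Let the integer $L_0\ge1$ bound the absolute values of the exponents of its weights, and put $\omega=2\kappa L_0$. Form $W^+$ by attaching to each vertex $x$ a new neighbor $x'$, with $s_{x'}=t^\omega$ and $\rho_{xx'}=t^{-\omega}$.

**Lemma 8.** *The template $W^+$ has the following properties.*

1. *$M_{(K,p)}(W^+)\ge M_K(W)$ for every real tree $(K,p)$.*
2. *Suppose that $3\le|V(T)|<\kappa$, and that every homomorphism from a pruning of $T$ to $W$ has weight at most $1$. Then every homomorphism $T\to W^+$ has weight at most $1$.*

*Proof.* Every old vertex $x$ has $D_x\ge\rho_{xx'}s_{x'}=1$ in $W^+$. This gives part 1.

For part 2, note that the new vertices are pairwise non-adjacent and have no loops. A vertex $v$ of $T$ mapped to a new vertex contributes, together with its edges, the factor $t^{\omega(1-\deg v)}$. All remaining factors multiply to at most $t^{2\kappa L_0}=t^\omega$. So the weight is at most $1$ if some such $v$ is not a leaf. Otherwise the weight equals that of a homomorphism from a pruning to $W$. ∎

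### B. From Sturdy Trees to Join Bounds

**Theorem 9.** *Let $T$ be sturdy. Let $\mathcal F$ consist of all other ordinary trees and all real trees whose core contains no copy of $T^\circ$. Then $T$ beats $\mathcal F$ with some positive exponent.*

*Consequently, for every tree $F$ with at least two vertices, some ordinary tree beats, with a positive exponent, the family of all real trees whose core contains no copy of $F$.*

*Proof.* Start from the template in the proof of Theorem 7. It already handles the other ordinary trees and all cores with more than $n=|V(T)|$ vertices.

For each of the finitely many trees $K$ with at most $n$ vertices and no copy of $T^\circ$, choose a root and add the component $W_K^0(t)^+$. Every pruning of $T$ is twin-free and contains $T^\circ$, so it resists $K$. By Lemmas 4 and 8, the new component contributes $O(1)$ to $M_T$, and at least $t$ to $M_{(K,p)}$ for every $p$. Lemma 6 now gives the first claim.

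Let $F$ have $r\ge2$ vertices. Attach two pendant paths to each vertex, using each of the lengths $2,4,\dots,4r$ once. Call the result $T$, so that $F\subseteq T^\circ$. In any pruning of $T$, the leaves have pairwise different distances to the nearest vertex of degree at least 3. An automorphism of the pruning therefore fixes every leaf, and so it is the identity. Thus $T$ is sturdy, and the second claim follows. ∎

For a small example, join three paths of lengths $2$, $4$, and $6$ at a common endpoint. This 13-vertex tree is sturdy, and deleting its leaves does not produce a path. It therefore beats all of $\mathsf{Cat}$, which includes every spine length and all nonnegative real exponents.

## V. Counting Large Trees

The exponents obtained so far shrink as the tree grows. This section shows that they must shrink, and it finds the best possible rate against $\mathsf{Cat}$ on the triangle query.

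### A. From Trees Back to Caterpillars

Every ordinary tree is nearly matched by a caterpillar whose leaves are spread evenly along its spine. The proof adapts the Markov-chain argument of Csikvári and Lin [8].

**Lemma 10.** *Let $T$ be an ordinary tree with $a$ vertices on the $A$-side and $b$ on the $B$-side, where $1\le a\le b$. Let $C$ have as its core the path with $2a-1$ vertices whose ends are on the $A$-side. Give it $\gamma=(b-a+1)/a$ extra leaves at each $A$-side vertex and none elsewhere. Then $a(C)=a$ and $b(C)=b$, and every table satisfies*

$$M_C(R)\le|A|\cdot\hom(T,R).$$

*Proof.* The side counts are immediate. View $R$ as a 0–1 matrix. Let $D$ be the diagonal matrix of degrees on $A$, and let $\Delta$ be its largest entry. Put $P=D^{\gamma/2}R$. Let $\mu$ be the largest singular value of $P$, with nonnegative unit singular vectors $\xi$ and $\eta$. Then

$$M_C(R)=\mathbf 1^{\top}D^{\gamma/2}(PP^{\top})^{a-1}D^{\gamma/2}\mathbf 1\le|A|\,\Delta^\gamma\mu^{2(a-1)}. \tag{7}$$

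Give the row $(x,y)$ probability $\xi_xP_{xy}\eta_y/\mu$. The marginals are $\xi_x^2$ and $\eta_y^2$. With $g=\mathbb E\ln d(X)$, expanding $H(X,Y)$ yields

$$2\ln\mu=H(Y|X)+H(X|Y)+\gamma g.$$

The diagonal of $PP^\top$ shows that $\mu^2\ge\Delta^{1+\gamma}$. Since $H(Y|X)\le\ln\Delta$ and $H(X|Y)\le H(X)$, it follows that $H(X)+\gamma g\ge\gamma\ln\Delta$.

The $B$-side degrees of $T$ sum to $a+b-1$, so at least $b-a+1=a\gamma$ of them equal $1$. Regard exactly that many $B$-side leaves as extra leaves on the remaining core. Then (3) gives

$$\begin{aligned}
\ln\hom(T,R)&\ge H(X)+(a-1)\bigl(H(Y|X)+H(X|Y)\bigr)+a\gamma g\\
&=H(X)+\gamma g+2(a-1)\ln\mu\\
&\ge\gamma\ln\Delta+2(a-1)\ln\mu.
\end{aligned}$$

Comparing with (7) proves the lemma. ∎

The factor $|A|$ does not grow with $T$, whereas the coefficient $e(T)$ in (2) does. To exploit this we use a coverage function in the spirit of the normal polymatroids of [15], together with a maximum spanning tree as in [16].

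**Theorem 11.** *Let $n\ge2$, and let $\mathcal T_{\ge n}$ be the family of ordinary trees with at least $n$ vertices. For every query with $k$ variables over binary tables with at most $N$ rows,*

$$\beta(\mathsf{Cat})\le N^{(k-1)/(n-1)}\,\beta(\mathsf{Cat}\cup\mathcal T_{\ge n}).$$

*Proof.* Let $h$ be feasible for $\mathsf{Cat}$. Abbreviate $h_i=h(X_i)$ and $h_{ij}=h(X_i,X_j)$, and put

$$\zeta=\frac{\ln N}{n-1},\qquad I_{ij}=h_i+h_j-h_{ij},\qquad w_{ij}=\min(h_i,\ h_j,\ I_{ij}+\zeta).$$

For $z\ge0$, let $\Gamma_z$ be the graph with vertices $\{i:h_i>z\}$ and edges $\{ij:w_{ij}>z\}$. Define

$$h'(J)=\int_0^\infty\#\{\text{components of }\Gamma_z\text{ that meet }J\}\,\mathrm dz.$$

The integrand is a polymatroid for each $z$, and hence so is $h'$. Moreover,

$$h'_i=h_i,\qquad h'_{ij}\le h_i+h_j-w_{ij}=\max(h_i,\ h_j,\ h_{ij}-\zeta)\le h_{ij}.$$

In particular, $h'$ remains feasible for $\mathsf{Cat}$.

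Next consider the constraint of a tree $T\in\mathcal T_{\ge n}$ on an atom $R(X_i,X_j)$. There are two cases.

- Suppose that $h'_{ij}\le h_{ij}-\zeta$. By Lemma 10 or its mirror image, $h$ violates the constraint by at most $\ln N$. Passing to $h'$ lowers the left side by at least $e(T)\zeta\ge\ln N$.
- Otherwise $h'_{ij}=\max(h_i,h_j)$, and by symmetry we may assume that this is $h_j$. With $b=b(T)$, the left side of (2) becomes $b\,h'_{ij}-(b-1)h'_i$. The star constraint bounds it by $\ln\sum_{x\in A}d(x)^b$. This sum counts the homomorphisms of $T$ that are constant on the $A$-side, so it is at most $\hom(T,R)$.

Thus $h'$ is feasible for $\mathsf{Cat}\cup\mathcal T_{\ge n}$.

Finally, let $\Theta$ be a maximum spanning tree of the complete graph with weights $w_{ij}$. By Kruskal's algorithm, the edges of $\Theta$ heavier than $z$ form a spanning tree of each component of $\Gamma_z$. Therefore

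$$h'(X_1,\dots,X_k)=\sum_i h_i-\sum_{ij\in\Theta}w_{ij}\ge\sum_i h_i-\sum_{ij\in\Theta}I_{ij}-(k-1)\zeta.$$

By the chain rule along $\Theta$ and submodularity, the right side is at least $h(X_1,\dots,X_k)-(k-1)\zeta$. ∎

### B. A Matching Family

For a rooted tree $F$ and $n>2|V(F)|$, the *dumbbell* $T_n$ is the $n$-vertex tree formed by joining the roots of two copies of $F$ by a path.

For a template $W$, let $\mathbf W$ be the symmetric matrix with entries $\sqrt{s_x}\,\rho_{xy}\sqrt{s_y}$ on edges and $0$ elsewhere. Let $\lambda$ be its largest eigenvalue, which is also its spectral norm. If $n_0>2|V(F)|$ is odd and $n\ge n_0$, then

$$M_{T_n}(W)=v^{\top}\mathbf W^{\,n-n_0}v\le\lambda^{n-n_0}\|v\|^2=\lambda^{n-n_0}M_{T_{n_0}}(W). \tag{8}$$

Here $v_x$ is $\sqrt{s_x}$ times the total weight of the maps of one half of $T_{n_0}$ that send the central vertex to $x$, with the central vertex's own weight omitted.

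**Theorem 12.** *Let $F$ consist of a root with two pendant paths, or legs, of lengths $2$ and $4$. There is an absolute constant $c>0$ such that, for every $n\ge15$, the dumbbell $T_n$ beats $\mathsf{Cat}$ with exponent $c/n$.*

*Proof.* Let $S$ be the 5-vertex path rooted at an end. Take $\kappa=16$ and $W=W_S^1(t)^+$. The exponents of the weights of $W$ do not depend on $n$.

Every path $K$ satisfies $M_K(W_S^1(t))\ge t$. If $K$ has at most five vertices, this is part 1 of Lemma 4. Otherwise map its first five vertices to $x_1,\dots,x_5$ and the rest to $o$. All defects vanish, and the weight is $t$. By Lemma 8, $M_C(W)\ge t$ for every $C\in\mathsf{Cat}$.

Now consider a pruning of $T_{15}$. Each of its branches either lies within a leg or contains a whole pruned copy of $F$. A branch of the first kind has at most four vertices. It has no twin, because the two legs at a root have different lengths. A branch of the second kind has at least five vertices, one of which has two children.

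The pruning is not a path, so it resists $S$. It also has no branch isomorphic to $S$. Lemmas 4 and 8 give $M_{T_{15}}(W)=O(1)$.

All entries of $\mathbf W$ are at most $1$, by part 3 of Lemma 4 and the choice of $\omega$. Hence $\lambda\le|V(W)|=12$. By (8), $M_{T_n}(W)=O(1)$ for each fixed $n$. Lemma 6 now applies with an $L$ that is independent of $n$. ∎

## VI. Conclusion

Among tree statistics, the progression from stars to bi-stars to caterpillars cannot be completed by any class with a forbidden subtree. Every twin-free tree with at least three vertices is, on some databases, the only ordinary tree that gives an accurate bound. Caterpillar moments nevertheless approximate all large ordinary trees. On the triangle query, the largest possible gain from such trees with at least $n$ vertices is $N^{\Theta(1/n)}$.

These are worst-case statements, and our constructions give very small exponents. Theorem 11 does not cover general real trees. We also do not characterize all unique minimizers: the 5-vertex path has twins and is still one of them.

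## Appendix: One Graph for All Large Orders

The graph in Theorem 5 depends on $n$. Galvin et al. [11] showed that the path can lose for all large $n$ on one fixed graph. Here we fix the graph, identify the winner, and prescribe its ends.

**Theorem 13.** *Let $F$ be a rooted tree in which no vertex has two children with isomorphic subtrees. There is a simple graph $G$ such that, for all sufficiently large $n$, the dumbbell $T_n$ of $F$ is the unique minimizer of $\hom(\cdot,G)$ among $n$-vertex trees.*

*Proof.* Let $r=|V(F)|$. Let $\ell\ge2$ be the number of leaves of $T_n$, which does not depend on $n$. Put $q=\ell r$ and $n_0=2q+1$.

*Step 1: a penalty that singles out $T_n$.* A *tailed* $F$ is $F$ with a path attached above its root, rooted at the far end of that path. Call a rooted tree *bad* if it has at most $q$ vertices and is neither a subtree $F_x$ nor a tailed $F$. For an ordinary tree $C$, define

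$$\pi(C)=\#_{K_1}(C)+(\ell+1)\sum_{S\text{ bad}}\#_S(C).$$

The first term counts leaves.

For $n\ge n_0$, every branch of $T_n$ is some $F_x$, is a tailed $F$, or has at least $n-r>q$ vertices. Hence $\pi(T_n)=\ell$. We claim that, for large $n$, every other $n$-vertex tree has $\pi\ge\ell+1$.

Suppose that $C$ has $n$ vertices and $\pi(C)\le\ell$. Then $C$ has no bad branch and at most $\ell$ leaves. So its degrees are at most $\ell$, and it contains a path with at least $n/\ell$ vertices. For large $n$, some edge therefore has more than $r$ vertices on each side.

On each side, descend to a minimal branch with more than $r$ vertices. This branch has at most $1+(\ell-1)r\le q$ vertices, so it is a tailed $F$. The two branches are disjoint and together contain $\ell$ leaves of $C$. There are no other leaves, so the rest of $C$ is the path joining them. Thus $C\cong T_n$.

*Step 2: templates that measure the penalty.* Fix a rooted tree $S$ with $m\le q$ vertices. Let $W=W_S^1(t)$ with $\kappa=n_0+1$, and define $\mathbf W$ and $\lambda$ as in Section V-B. All asymptotics below are for $t\to\infty$, and they are uniform in $n\ge n_0$ and in the $n$-vertex tree $C$.

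We have $\mathbf W_{oo}=1$. By Lemma 4, all other entries are at most $t^{-1/2}$. Hence $1\le\lambda\le1+O(t^{-1/2})$, and the positive unit eigenvector $\xi$ has $\xi_x=O(t^{-1/2})$ for $x\ne o$.

The tree $T_{n_0}$ has more than $m$ vertices. Its only twins are the two $q$-vertex branches at its center. So it resists $S$, and Lemma 4 and (8) give

$$\ln M_{T_n}(W)\le(n-1)\ln\lambda+\#_S(T_{n_0})\ln t+O(1). \tag{9}$$

For a lower bound we again use the Markov chain of [8]. Two branches of $C$ are nested, are disjoint, or together cover $C$. Since $2m<n$, the branches isomorphic to $S$ are pairwise disjoint, and none hangs from a vertex of another. Removing them leaves a tree $C'$ with $n-1-m\,\#_S(C)$ edges.

Let $\Phi:C'\to W$ be the Markov chain with edge distribution $\xi_x\mathbf W_{xy}\xi_y/\lambda$. Every vertex is distributed as a variable $X$ with $\Pr(X=x)=\xi_x^2$. Directly from the definitions,

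$$\frac{\operatorname{weight}(\phi)}{\Pr(\Phi=\phi)}=\lambda^{e(C')}\prod_{v\in V(C')}\left(\frac{\sqrt{s_{\phi(v)}}}{\xi_{\phi(v)}}\right)^{2-\deg_{C'}v}.$$

The exponents in the product sum to $2$. The expected logarithm of this ratio is therefore $e(C')\ln\lambda+\mathbb E\ln s_X+H(X)$. We have $s_o=1$ and $\Pr(X\ne o)=O(1/t)$, and all weights are fixed powers of $t$. So this expectation is at least $e(C')\ln\lambda-o(1)$.

A removed branch hanging from a vertex mapped to $x$ contributes a factor $g(x)$, the total weight of its extensions. Mapping the branch identically onto $S$ shows that $g(o)\ge t$. Also $g(x)\ge t^{-O(1)}$ for every $x$. Thus $\mathbb E\ln g(X)\ge\ln t-o(1)$. Jensen's inequality and $m\ln\lambda=o(1)$ now give, for large $t$,

$$\ln M_C(W)\ge(n-1)\ln\lambda+\#_S(C)(\ln t-1)-1. \tag{10}$$

*Step 3: the graph.* Turn these templates into simple graphs by Lemma 2. Let $G$ be the tensor product of the graph for $S=K_1$ and $\ell+1$ copies of the graph for each bad $S$. Homomorphism counts multiply over tensor factors, and the scaling in Lemma 2 is the same for all $n$-vertex trees.

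Subtract (9) from (10) and sum over the factors. By Step 1, for large $n$ every $n$-vertex tree $C\not\cong T_n$ satisfies

$$\ln\frac{\hom(C,G)}{\hom(T_n,G)}\ge\pi(C)(\ln t-1)-\ell\ln t-O(1)\ge\ln t-O(1).$$

The implied constant depends only on $F$. One sufficiently large $t$ therefore works for all large $n$. ∎
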